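# Optimal Smoothing of the $l_p$ Penalty Function and of Powers of Sublinear Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

For $0<p<1$, we ask how closely the penalty term $(\sum_{j=1}^m \max\{u_j,0\})^p$ can be approximated by a function whose gradient is $K$-Lipschitz in the Euclidean norm. We determine the least uniform error exactly, for the $p$th power of any nonnegative sublinear function on $\mathbb R^m$. For the penalty term with even $m$, this error is $\frac12(1-\frac p2)(\frac{pm}{4K})^{p/(2-p)}$, and we give an explicit function attaining it. We then compare the kernel smoothings of B. Liu with the optimum. At equal error, every kernel that vanishes at $-\infty$ needs a Lipschitz constant at least $(2p/e)\,m^{1-p}$ times the optimal one. A kernel with a positive limit at $-\infty$, a Lipschitz derivative and bounded distance from $\max\{t,0\}$ loses only a factor bounded independently of $m$.

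## Keywords

Penalty Function, Constrained Optimization, Optimal Smoothing, Sublinear Function

## 1. Introduction

This paper concerns the nonlinear program

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\ \ j=1,\dots,m, \tag{1}
$$

with continuously differentiable data on $\mathbb R^n$. Write $g=(g_1,\dots,g_m)$ and $t^+=\max\{t,0\}$. The $l_p$ penalty function is

$$
L_p(x,\beta)=f(x)+F_m\big(\beta^{1/p}g(x)\big),\qquad F_m(u)=\Big(\sum_{j=1}^m u_j^+\Big)^p, \tag{2}
$$

where $\beta>0$. For $p=1$ it is the exact penalty function of Zangwill [1]. We take $0<p<1$, so that $F_m$ is neither convex nor locally Lipschitz.

Smoothings for $p=1$ were studied in [2] and [3], and smoothings of lower-order penalties with the power inside the sum in [4]–[6]. Liu [7] treated the form (2) by replacing $F_m$ with

$$
G_{\psi,r}(u)=\Big[r\sum_{j=1}^m\psi(u_j/r)\Big]^p,\qquad r>0. \tag{3}
$$

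Here the kernel $\psi\ge0$ is continuously differentiable and nondecreasing, with $\psi'(0)>0$ and $\psi(t)/t\to1$ as $t\to+\infty$. Three of the seven examples in [7] are $\psi_3(t)=\log(1+e^t)$ and

$$
\psi_6(t)=\begin{cases}e^t+1,&t\le0,\\ t+2,&t>0,\end{cases}\qquad
\psi_7(t)=\begin{cases}0,&t<-1,\\ (t+1)^2/4,&|t|\le1,\\ t,&t>1.\end{cases}
$$

The convergence theory of [7] is the same for all kernels. However, the step sizes and complexity bounds of gradient methods depend on the Lipschitz constant of the gradient. This suggests a question: *what is the best smoothing of $F_m$, and which kernels come close to it?*

Call $G$ *$K$-smooth* if its gradient is $K$-Lipschitz. Its *gap* as an approximation of $F$ is $\sup(G-F)-\inf(G-F)$, which is twice the uniform error after the best constant has been added to $G$. If $G$ has gap $\varepsilon$ and least Lipschitz constant $K$, define its *cost* by

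$$
\Gamma(G)=\frac Kp\Big(\frac{\varepsilon}{1-p/2}\Big)^{(2-p)/p}, \tag{4}
$$

with $\Gamma(G)=\infty$ if $K$ or $\varepsilon$ is infinite. At equal gap, the ratio of two costs is the ratio of the Lipschitz constants. When $F$ is positively homogeneous of degree $p$, the cost is unchanged by $G\mapsto r^pG(\cdot/r)$.

Our main result, Theorem 2.1, gives the least gap of a $K$-smooth approximation of $V^p$ for every nonnegative sublinear $V$. For $F_m$ with even $m$, Section 3 then gives the following picture.

| Smoothing | Cost |
|---|---|
| Best possible, attained by (17) | $m/4$ |
| (3) with $\psi_6$ | at most $4em$ |
| (3) with any kernel vanishing at $-\infty$ | at least $\frac{p}{2e}\,m^{2-p}$ |

Of the seven kernels in [7], only $\psi_6$ does not vanish at $-\infty$.

The trade-off between error and smoothness is classical for convex functions [8] [9]. The closest work is that of Samakhoana and Grimmer [10], who characterized the optimal smoothings of sublinear functions. The case $p=1$ of our formula (11) is theirs, as is the idea of fitting a paraboloid at the origin. Xin and Deng [11] found an optimal smoothing of a scalar power with exponent $1\le p<2$. Both results concern convex functions.

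For nonconvex functions one has the Lasry–Lions regularization [12], whose standard estimate gives cost at most $2m$ for $F_m$. That is the right order, but for even $m$ it is eight times the optimum. The new difficulty in finding the exact value is that the gradient bound also limits how fast a smoothing can bend downwards. Remark 2 shows that this can invalidate the formula for other concave outer functions.

**Remark 1** Throughout, $0<p<1$ and all norms are Euclidean. We use the standard fact, proved by mollification, that a continuous $G$ is $K$-smooth if and only if

$$
|G(u+d)+G(u-d)-2G(u)|\le K\|d\|^2\quad\text{for all }u,d. \tag{5}
$$

We also put

$$
\chi(a)=\max_{q\ge0}\Big\{q^p-\frac{q^2}{2a}\Big\}=\Big(1-\frac p2\Big)(pa)^{p/(2-p)},\qquad a>0,
$$

so that (4) reads $\varepsilon=\chi(\Gamma(G)/K)$.

## 2. Optimally Smoothing Powers of Sublinear Functions

By a *paraboloid* we mean the sum of $\frac12\|\cdot\|^2$ and an affine function. Our first lemma is a known regularity property of convex envelopes, closely related to Ilmanen's insertion lemma; see [13] and [14].

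**Lemma 2.1** Let $A:\mathbb R^m\to\mathbb R$ be such that $A+\frac12\|\cdot\|^2$ is convex, and suppose that some paraboloid lies above $A$. Then the infimum $G$ of all paraboloids above $A$ is $1$-smooth.

*Proof.* Put $B=\frac12\|\cdot\|^2-A$. Then $C=\frac12\|\cdot\|^2-G$ is the convex envelope of $B$, and it is finite. For any convex combination $u=\sum_i\mu_iu^i$,

$$
C(u+d)+C(u-d)\le\sum_i\mu_i\big[B(u^i+d)+B(u^i-d)\big]\le2\sum_i\mu_iB(u^i)+2\|d\|^2 .
$$

Taking the infimum over such combinations shows that the second differences of $C$ lie in $[0,2\|d\|^2]$. Hence $G$ satisfies (5) with $K=1$. □

The next lemma contains the main work. Where a parabola touches a power function from above, a smoothing lying between them must share their slope. For small $p$ it cannot bend as fast as the power does, so it overshoots. We show that the overshoot always fits inside the gap.

Given $\varepsilon>0$, define for $b\ge0$

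$$
\theta(b)=\begin{cases}1,&p\ge1/2,\\ \big(1-(1-p)^2b/\varepsilon\big)^+,&p<1/2.\end{cases} \tag{6}
$$

**Lemma 2.2** Let $M,W\ge0$ and $\varepsilon=M+W^2/2>0$. Let $\varphi$ be a positive multiple of $(t^+)^p$, and suppose that for some $\alpha_0\le W$,

$$
\varphi(t)\le M+\tfrac12(t+\alpha_0)^2\quad\text{for all }t .
$$

Then there is $\hat\varphi:\mathbb R\to\mathbb R$ such that $\hat\varphi\ge\varphi$ on $[0,\infty)$, the function $\hat\varphi(t)+t^2/2$ is convex, and

$$
\hat\varphi(t)\le\varphi(\eta)+\varepsilon-\tfrac12\theta^2W^2+\tfrac12\big[(t-\eta+\theta\alpha_0)^+\big]^2 \tag{7}
$$

for all $t\in\mathbb R$ and $\eta\ge0$, where $\theta=\theta(\varphi(\eta))$.

*Proof.* We first locate a point of contact. Let $t_M\ge0$ satisfy $\varphi(t_M)=M$. By hypothesis $t+\alpha_0$ does not vanish on $(t_M,\infty)$, so it is positive there. Thus

$$
\sqrt{2(\varphi(t)-M)}-t\le\alpha_0\quad\text{for }t\ge t_M .
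$$

The left side has infinite right derivative at $t_M$ and tends to $-\infty$. It therefore attains its maximum $\alpha\le\alpha_0$ at some $\tau>t_M$. With $s=\varphi'(\tau)$ we get $\varphi(\tau)=M+s^2/2$, $\alpha=s-\tau$, and

$$
\varphi(t)\le M+\tfrac12\big[(t+\alpha)^+\big]^2\quad\text{for all }t. \tag{8}
$$

The lemma is invariant under replacing $\varphi$ by $s^{-2}\varphi(s\,\cdot)$, dividing $W,\alpha_0$ by $s$, and dividing $M,\varepsilon$ by $s^2$. So assume $s=1$. Writing $h=\varphi(\tau)$, we have

$$
h=M+\tfrac12\ge\tfrac12,\qquad\tau=ph,\qquad\alpha=1-\tau,\qquad\varphi(t)=h(t^+/\tau)^p .
$$

Now define

$$
R(t)=M+1-\tfrac12\big[(\tau+1-t)^+\big]^2,\qquad
\hat\varphi(t)=\begin{cases}h+t-\tau,&t\le\tau,\\ \max\{\varphi(t),R(t)\},&t\ge\tau.\end{cases}
$$

Both $\varphi$ and $R$ have value $h$ and slope $1$ at $\tau$. Concavity gives $\hat\varphi\ge\varphi$ on $[0,\infty)$.

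Let $t_1>0$ be the point where the increasing function $\varphi''$ equals $-1$. If $t_1>\tau$, then $\varphi<R$ on $(\tau,t_1]$. So near each $t>\tau$, the function $\hat\varphi$ is either $R$ or a maximum of two functions with second derivative at least $-1$. Its one-sided derivatives at $\tau$ agree. Hence $\hat\varphi(t)+t^2/2$ is convex.

It remains to prove (7). Fix $\eta\ge0$ and put

$$
b=\varphi(\eta),\qquad\nu=1-\theta,\qquad S=\tfrac12(1-\theta^2)W^2,\qquad\xi=\eta+\nu\alpha^+ .
$$

Since $t-\eta+\theta\alpha_0\ge t+\alpha-\xi$, it suffices to show that

$$
\hat\varphi(t)-M-\tfrac12\big[(t+\alpha-\xi)^+\big]^2\le b+S. \tag{9}
$$

The left side is nondecreasing for $t\le\tau$. Let $k_1$ and $k_2$ be its suprema over $t\ge\tau$ when $\hat\varphi$ is replaced by $\varphi$ and by $R$, respectively. We must show $k_1,k_2\le b+S$. We have

$$
k_1\le\min\{\xi,\varphi(\xi)\},\qquad k_2\le k(\xi):=1-\tfrac14\big[(2-\xi)^+\big]^2\le\min\{\xi,1\}. \tag{10}
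$$

Indeed, $k_1\le\xi$ follows from $\varphi(t)\le h+t-\tau$. The bound $k_1\le\varphi(\xi)$ follows from $\varphi(t)\le\varphi(\xi)+\varphi(t-\xi)$ and (8). For $k_2$, use $(x^+)^2+(y^+)^2\ge\frac12[(x+y)^+]^2$.

*Case 1: $p\ge1/2$ or $\alpha\le0$.* Here $\xi=\eta$, so $k_1\le b$. We claim that $\varphi(1)=h^{1-p}p^{-p}\ge1$.

If $\alpha\le0$, then $\tau\ge1$ and $\varphi(1)=\tau^{1-p}/p\ge1$. If $p\ge1/2$, then $\varphi(1)\ge\frac12(2/p)^p\ge1$, because $p\log(2/p)$ is concave and equals $\log2$ at $p=1/2$ and at $p=1$. Thus $k_2\le\min\{\eta,1\}\le b$.

In the remaining cases $p<1/2$ and $0<\alpha\le W$. Then $\xi=\eta+\nu\alpha$ and $S\ge\nu(2-\nu)\alpha^2/2$. Also

$$
2\varepsilon\ge N^2:=2M+\alpha^2=2(1-p)h+\tau^2,\qquad N>0.
$$

In particular $\varepsilon\ge(1-p)h$, and (6) gives $\nu\le(1-p)b/h$.

*Case 2: $\eta\le\tau$.* By concavity $b\ge h\eta/\tau$, that is, $\eta\le pb$. Moreover,

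$$
\nu\alpha-S\le\nu(\alpha-\alpha^2/2)\le\nu/2\le(1-p)b .
$$

Hence $\xi\le b+S$, and (10) applies.

*Case 3: $\eta>\tau$.* We begin with $k_1$. Put $q=b/h>1$ and $\lambda=\varphi'(\eta)=q^{-(1-p)/p}\le1/q$. The tangent line at $\eta$ gives

$$
k_1\le b-M+\tfrac12\lambda^2-\lambda\theta\alpha .
$$

It therefore suffices to prove $|\lambda-\theta\alpha|\le N$. Clearly $\theta\alpha-\lambda\le\alpha\le N$. For the other side, note that $h\ge1/2$ gives $N\ge1-p/2$. There are three possibilities.

- If $\tau\ge1/2$, then $N^2\ge(1-p)/p\ge1$, so $\lambda\le N$.
- If $q\ge1/(1-p)$, then $\lambda\le1-p\le N$.
- Otherwise $\alpha>1/2$ and $\theta\ge1-(1-p)q>0$, so $\lambda-\theta\alpha\le\frac1q-\frac12+\frac{(1-p)q}2$. This bound is convex in $q$. It equals $1-p/2$ at $q=1$ and $1-p$ at $q=1/(1-p)$, so it is at most $N$.

We turn to $k_2$. Suppose first that $\eta\ge e\tau$, so that $b\ge he^p$. If $\nu=1$, then

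$$
b+S\ge h(1+p)+\tfrac12-\tau=h+\tfrac12\ge1 .
$$

If $\nu<1$, then $S\ge\nu W^2/2=\nu\varepsilon-\nu M\ge(1-p)^2b-M$. The function $e^p(2-2p+p^2)$ is increasing and equals $2$ at $p=0$, so

$$
b+S\ge he^p(2-2p+p^2)-M\ge2h-M\ge1 .
$$

In both situations $k_2\le1\le b+S$.

Finally let $\eta=\tau(1+z)$ with $0<z<e-1$. We show that

$$
k(\eta+\nu\alpha)-\tfrac12\nu(2-\nu)\alpha^2\le b\quad\text{for every }\nu\in[0,1].
$$

Since $k''\ge-1/2$, the left side is convex in $\nu$, so only the endpoints need checking. At $\nu=0$ we have $k(\eta)\le\eta\le b$, because $\eta/b=p(1+z)^{1-p}\le pe^{1-p}\le1$.

At $\nu=1$, use $\log(1+z)\ge z/2$ on $[0,e-1]$ to get $b\ge h+\tau z/2$. Then

$$
b+\tfrac12\alpha^2\ge(1-p)h+\tfrac12+\tfrac12\tau z\ge\tfrac34+\tfrac12\tau z\ge1-\tfrac14\big[(1-\tau z)^+\big]^2=k(\eta+\alpha).
$$

This proves (9). □

**Theorem 2.1** Let $V:\mathbb R^m\to[0,\infty)$ be sublinear, let $F=V^p$, and let $K>0$. The least gap of a $K$-smooth approximation of $F$ is attained and equals

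$$
E(K)=\min_{w\in\mathbb R^m}\ \sup_{z\in\mathbb R^m}\Big\{F(z)-\langle w,z\rangle-\frac K2\|z\|^2\Big\}. \tag{11}
$$

*Proof.* The supremum is a finite convex function of $w$. Taking $z=-w/K$ shows that it is at least $\|w\|^2/(2K)$, so the minimum exists.

Let $G$ be $K$-smooth with gap $\varepsilon$. After adding a constant, $F\le G\le F+\varepsilon$. Then

$$
F(z)\le G(z)\le\varepsilon+\langle\nabla G(0),z\rangle+\frac K2\|z\|^2,
$$

so $\varepsilon\ge E(K)$.

For the converse, we may assume $V\not\equiv0$. Replacing $V$ by $K^{-1/p}V$, we may also assume $K=1$. Let $w$ attain (11), and put $\varepsilon=E(1)$, $W=\|w\|$ and $M=\varepsilon-W^2/2\ge0$. Then

$$
F(z)\le M+\tfrac12\|z+w\|^2\quad\text{for all }z. \tag{12}
$$

We have $\varepsilon>0$, since $F\le\frac12\|\cdot\|^2$ is impossible near the origin.

Write $V(z)=\max_{v\in D}\langle v,z\rangle$ with $D$ compact and convex. For $v\in D\setminus\{0\}$, put

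$$
\bar v=v/\|v\|,\qquad\varphi_v(t)=\|v\|^p(t^+)^p,\qquad\alpha_v=\langle w,\bar v\rangle\le W .
$$

Since $\varphi_v(\langle\bar v,z\rangle)\le F(z)$, taking $z=-w+(t+\alpha_v)\bar v$ in (12) gives $\varphi_v(t)\le M+\frac12(t+\alpha_v)^2$. Let $\hat\varphi_v$ be given by Lemma 2.2, and set

$$
A(z)=\max\Big\{0,\ \sup_{v\in D\setminus\{0\}}\hat\varphi_v(\langle\bar v,z\rangle)\Big\}.
$$

Then $A\ge F$, and $A+\frac12\|\cdot\|^2$ is convex.

Fix $y\in\mathbb R^m$, put $\theta=\theta(F(y))$, and consider the paraboloid

$$
Q_y(z)=F(y)+\varepsilon-\tfrac12\theta^2W^2+\tfrac12\|z-y+\theta w\|^2\ \ge0 .
$$

For a given $v$, choose $\eta\ge0$ with $\varphi_v(\eta)=F(y)$. Then $\langle\bar v,y\rangle\le\eta$, and therefore

$$
\|z-y+\theta w\|\ge\big(\langle\bar v,z\rangle-\eta+\theta\alpha_v\big)^+ .
$$

By (7), $\hat\varphi_v(\langle\bar v,z\rangle)\le Q_y(z)$. The number $\theta$ does not depend on $v$, so $A\le Q_y$. In particular, $A$ is finite.

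Lemma 2.1 now gives a $1$-smooth $G$ with $F\le A\le G\le Q_y$ for every $y$. Evaluating at $y$ gives $G(y)\le Q_y(y)=F(y)+\varepsilon$. □

Rescaling $z$ in (11) shows that $E(K)=E(1)K^{-p/(2-p)}$. Hence, for $V\not\equiv0$, the least cost $\gamma$ of a smoothing is determined by $E(K)=\chi(\gamma/K)$.

**Corollary 2.1** If $V$ is a nonzero seminorm, the least cost of smoothing $V^p$ is $\max_{\|z\|=1}V(z)^2$.

*Proof.* The supremum in (11) is convex and even in $w$, so $w=0$ is optimal. Now maximize along rays. □

For example, the penalty $(\sum_j|u_j|)^p$ for $m$ equality constraints has least cost $m$.

**Remark 2** Theorem 2.1 can fail if the power is replaced by another concave function. For $F(t)=\min\{t^+,1/2\}$ and $K=1$, the right side of (11) is $1/8$. Suppose a $1$-smooth $G$ satisfied $F\le G\le F+1/8$, and put $Q(t)=G(0)+G'(0)t+t^2/2$. Then $Q\ge G\ge F$ and $Q(\frac12)+Q(-\frac12)\le\frac12$, so $Q=G=F$ at $\pm\frac12$. This forces $G'(\frac12)=1$, and hence $G(\frac32)\ge1>F(\frac32)+\frac18$, a contradiction.

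## 3. The Optimal Smoothing of the $l_p$ Penalty Function

We now take $V(u)=\sum_ju_j^+$ and write $\gamma_m$ for the least cost of smoothing $F_m$. We use the tangent-line description of a concave function, familiar from reweighted $l_1$ methods [15]:

$$
q^p\le\lambda q+c(\lambda),\qquad c(\lambda)=(1-p)(p/\lambda)^{p/(1-p)},\qquad q\ge0,\ \lambda>0. \tag{13}
$$

Equality holds exactly when $q>0$ and $\lambda=pq^{p-1}$. Given $K>0$, put

$$
a=\frac m{4K},\qquad q_0=(pa)^{1/(2-p)},\qquad\lambda_0=\frac{q_0}a=pq_0^{p-1}.
$$

Then

$$
a\lambda_0^2=pq_0^p,\qquad c(\lambda_0)+\tfrac12a\lambda_0^2=(1-p/2)\,q_0^p=\chi(a). \tag{14}
$$

**Theorem 3.1** For every $m\ge1$,

$$
\chi(\gamma_m)=\min_{\alpha\ge0}\ \max_{k\in\{0,\dots,m\}}\ \max_{t\ge0}\Big\{(kt)^p-k\alpha t-\frac k2t^2+\frac{m-k}2\alpha^2\Big\}. \tag{15}
$$

In particular:

1) if $m$ is even, then $\gamma_m=m/4$;

2) if $m$ is odd, then $(m^2-1)/(4m)\le\gamma_m<m/4$;

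3) $\gamma_1=\frac p2(1-\frac p2)^{(2-p)/p}\ge p/(2e)$.

*Proof.* Take $K=1$. By convexity and symmetry, we may restrict (11) to $w=(\alpha,\dots,\alpha)$. For $\alpha\le0$ the supremum may be taken over $z\ge0$, where the expression is nonincreasing in $\alpha$. So we may assume $\alpha\ge0$. At a maximizing $z$, the nonpositive coordinates equal $-\alpha$, and the positive coordinates are equal to each other. This gives (15).

For $m\ge2$, let $k=\lfloor m/2\rfloor$. Take $z$ with $k$ coordinates equal to $q/k$ and the others equal to $-q/(m-k)$. Then $\langle w,z\rangle=0$, $F_m(z)=q^p$ and $\|z\|^2=q^2m/(k(m-k))$. Maximizing over $q$ gives $\gamma_m\ge k(m-k)/m$, which is the lower bound in 1) and 2).

For the upper bound, use

$$
\lambda_0t^+\le\tfrac12\lambda_0t+\tfrac12t^2+\tfrac18\lambda_0^2,
$$

with equality only when $|t|=\lambda_0/2$. Together with (13) and (14), this gives

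$$
F_m(z)-\frac{\lambda_0}2\sum_jz_j-\frac12\|z\|^2\le\chi(m/4). \tag{16}
$$

Equality requires $|z_j|=\lambda_0/2$ for all $j$ and $V(z)=q_0=m\lambda_0/4$. So exactly $m/2$ coordinates must be positive. The left side of (16) attains its supremum, which proves 1) and 2).

For $m=1$, the term $k=0$ in (15) increases with $\alpha$ and the term $k=1$ decreases. They cross at the least $\alpha$ for which $t^p\le(t+\alpha)^2/2$ for all $t\ge0$, namely

$$
\alpha=\max_{t\ge0}\big(\sqrt2\,t^{p/2}-t\big).
$$

The maximizer satisfies $t^{2-p}=p^2/2$. Hence $\chi(\gamma_1)=\alpha^2/2=(1-p/2)^2(p^2/2)^{p/(2-p)}$. This is 3), since $(1-p/2)^{-(2-p)/p}\le e$. □

The construction in Theorem 2.1 involves a convex envelope. For $F_m$ there is a much simpler formula. It uses the kernel $\psi_7$, but lets the smoothing width depend on the point.

Put $\rho=\lambda/(2K)$. Let $\kappa=0$ if $p\ge1/2$, and $\kappa=3/4$ if $p<1/2$. Define

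$$
\Psi(u)=\min_{\lambda>0}\Big\{\lambda\rho\sum_{j=1}^m\psi_7(u_j/\rho)+c(\lambda)+2\kappa a(\lambda-\lambda_0)^2\Big\}. \tag{17}
$$

**Theorem 3.2** The minimization in (17) is strictly convex and has a unique solution $\lambda(u)$. The function $\Psi$ is $K$-smooth and nondecreasing in each coordinate, and

$$
F_m\le\Psi\le F_m+\chi\Big(\frac m{4K}\Big). \tag{18}
$$

Thus $\Psi$ is optimal for even $m$. For odd $m\ge3$, its cost is at most $m^2/(m^2-1)$ times the optimum.

*Proof.* Write $H(t,\lambda)=\lambda\rho\,\psi_7(t/\rho)$. This equals $0$ for $t\le-\rho$, equals $\frac K2(t+\rho)^2$ for $|t|\le\rho$, and equals $\lambda t$ for $t\ge\rho$. Hence

$$
\lambda V(u)\le\sum_jH(u_j,\lambda)\le\lambda V(u)+\tfrac12a\lambda^2 .
$$

By (13), $\Psi\ge F_m$.

If $V(u)\le q_0$, take $\lambda=\lambda_0$. Then $\Psi(u)\le\lambda_0V(u)+\chi(a)\le F_m(u)+\chi(a)$.

If $V(u)>q_0$, take $\lambda=pV(u)^{p-1}<\lambda_0$. Then

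$$
\Psi(u)-F_m(u)\le\tfrac12a\lambda^2+2\kappa a(\lambda-\lambda_0)^2 .
$$

The right side is convex in $\lambda$. By (14), its values at $\lambda_0$ and $0$ are $\frac p2q_0^p$ and $2\kappa pq_0^p$. Both are at most $(1-p/2)q_0^p$, which proves (18).

Let $\Theta(u,\lambda)$ be the expression minimized in (17). It is continuously differentiable and tends to $+\infty$ as $\lambda\to0$ or $\lambda\to\infty$. The equation $\Theta_\lambda=0$ reads

$$
\sum_j\max\Big\{0,\frac{u_j+\rho}2,u_j\Big\}+4\kappa a(\lambda-\lambda_0)=-c'(\lambda)=(p/\lambda)^{1/(1-p)}. \tag{19}
$$

The left side is nondecreasing in $\lambda$ and Lipschitz in $u$, while the right side has a negative derivative. So $\Theta$ is strictly convex in $\lambda$, and $\lambda(u)$ is unique and locally Lipschitz. Consequently

$$
\partial_j\Psi(u)=\min\big\{\lambda(u),\ (Ku_j+\lambda(u)/2)^+\big\}
$$

is nonnegative and locally Lipschitz. It suffices to bound the Hessian almost everywhere.

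If $u_j=\pm\rho$ at $\lambda=\lambda(u)$, then the $j$th term in (19) can be replaced by $\rho$ or by $0$. The resulting equation determines $\lambda$, and hence $u_j$, from the other coordinates. Such points therefore form a null set.

At any other point, put $I=\{j:|u_j|<\rho\}$ and $J=\{j:u_j>\rho\}$. Implicit differentiation gives

$$
d^{T}\nabla^2\Psi(u)\,d=K\|d_I\|^2-\frac{\big(\frac12\sum_{j\in I}d_j+\sum_{j\in J}d_j\big)^2}{\Theta_{\lambda\lambda}},\qquad
\Theta_{\lambda\lambda}=\frac{|I|}{4K}+c''(\lambda)+\frac{\kappa m}K .
$$

This is at most $K\|d\|^2$. By the Cauchy–Schwarz inequality, the numerator is at most

$$
\Big(\frac{|I|}{8K}+\frac{|J|}K\Big)\big(2K\|d_I\|^2+K\|d_J\|^2\big).
$$

So the lower bound $-K\|d\|^2$ follows once we show

$$
|J|\le Kc''(\lambda)+\kappa m. \tag{20}
$$

Note that $c''(\lambda)=-c'(\lambda)/((1-p)\lambda)$. If $\kappa=0$ or $\lambda\ge\lambda_0$, then (19) gives $-c'(\lambda)\ge|J|\rho$. Hence $Kc''(\lambda)\ge|J|/(2(1-p))$, which proves (20) for either value of $\kappa$. If $\kappa=3/4$ and $\lambda<\lambda_0$, then

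$$
Kc''(\lambda)\ge Kc''(\lambda_0)=\frac{Ka}{1-p}\ge\frac m4,
$$

and (20) holds again. The final assertions follow from Theorem 3.1. □

We can now compare the family (3) with the optimum.

**Theorem 3.3** Let $\psi\ge0$ be continuously differentiable and nondecreasing, and let $\Gamma_m(\psi)$ be the cost of $G_{\psi,r}$, which does not depend on $r$.

1) If $\psi(-\infty)=0$, then
$$\Gamma_m(\psi)\ge\gamma_1m^{2-p}\ge\frac{2p}e\,m^{1-p}\gamma_m .$$
The order $m^{2-p}$ is attained by $\psi_3$.

2) If $\psi(-\infty)>0$, $\psi'$ is Lipschitz and $\psi(t)-t^+$ is bounded, then $\Gamma_m(\psi)\le Cm$, with $C$ depending only on $\psi$ and $p$. In particular, $\Gamma_m(\psi_6)\le4em$.

3) If $\psi'(0)>0$ and $m\ge4$ is even, then $\Gamma_m(\psi)>\gamma_m$.

*Proof.* Take $r=1$, and write $G=\sigma^p$ with $\sigma(u)=\sum_j\psi(u_j)$. Where $\sigma>0$, we have almost everywhere

$$
\nabla^2G=p\sigma^{p-1}\operatorname{diag}(\psi''(u_j))-p(1-p)\sigma^{p-2}\nabla\sigma\nabla\sigma^T, \tag{21}
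$$

provided $\psi'$ is Lipschitz.

1) Suppose that $G$ is $K$-smooth with finite gap $\varepsilon$. Letting $u_2,\dots,u_m\to-\infty$ in (5) shows that $\psi^p$ is $K$-smooth on $\mathbb R$. On the diagonal,

$$
(G-F_m)(t,\dots,t)=m^p\big(\psi(t)^p-(t^+)^p\big).
$$

So $\psi^p$ approximates $F_1$ with gap at most $\varepsilon m^{-p}$. By (4), $\gamma_1\le m^{p-2}\Gamma_m(\psi)$. The second inequality follows from Theorem 3.1.

For $\psi_3$ we have $0\le\psi_3''\le\psi_3'\le\min\{\psi_3,1\}$. Thus (21) is a difference of two positive semidefinite matrices, each of norm at most $p$. The gap is at most $(m\log2)^p$, so $\Gamma_m(\psi_3)\le e(m\log2)^{2-p}$.

2) The assumptions imply that $\psi'$ is bounded. Since $\sigma\ge m\psi(-\infty)$, both terms in (21) have norm $O(m^{p-1})$. The gap is $O(m^p)$, because $|\sigma-V|=O(m)$. Hence the cost is $O(m)$.

For $\psi_6$, both matrices in (21) are positive semidefinite with norm at most $pm^{p-1}$, and $0\le G-F_m\le(2m)^p$. This gives $\Gamma_m(\psi_6)\le4em$.

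3) Suppose the cost is $m/4$. After adding a constant to $G$, it is $K$-smooth and satisfies $F_m\le G\le F_m+\chi(a)$ for some $K$. Put

$$
Q(z)=G(0)+\langle\nabla G(0),z\rangle+\frac K2\|z\|^2 .
$$

Then $Q-G$ is convex and nonnegative. By symmetry, $\nabla G(0)$ has equal coordinates.

Let $\rho_0=\lambda_0/(2K)$, and let $Z$ consist of the vectors with $m/2$ coordinates equal to $\rho_0$ and the others equal to $-\rho_0$. By (14), for $z\in Z$,

$$
Q(z)\le\chi(a)+\frac K2\|z\|^2=F_m(z)\le G(z).
$$

So $Q-G$ and its gradient vanish on the convex hull of $Z$. This hull contains $\hat z=(0,0,\rho_0,-\rho_0,0,\dots,0)$. It follows that $G(\hat z)>G(0)$ and $\partial_1G(\hat z)=\partial_1G(0)$.

On the other hand, $\psi'(0)>0$ and $\psi\ge0$ imply $\psi(0)>0$. Whenever $u_1=0$, we have $\partial_1G(u)=p\sigma(u)^{p-1}\psi'(0)$, which strictly decreases as $\sigma(u)$ increases. This is a contradiction. □

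## 4. Smooth Penalty Algorithm and Its Convergence

The function (17) can replace (3) in the algorithm of [7]. For $r>0$, let $\Psi_r$ be (17) with

$$
K=K_r=\frac{pm}4\Big(1-\frac p2\Big)^{(2-p)/p}r^{p-2},
$$

and set $\Phi(x,\beta,r)=f(x)+\Psi_r(\beta^{1/p}g(x))$. By (18),

$$
L_p(x,\beta)\le\Phi(x,\beta,r)\le L_p(x,\beta)+r^p. \tag{22}
$$

Evaluating $\Psi_r$ and its gradient requires only the solution of the scalar monotone equation (19). If the constraints are affine with Jacobian $B$, the penalty term of $\Phi$ is $\beta^{2/p}\|B\|^2K_r$-smooth.

**Algorithm 4.1**

Step 0. Set $\beta_0=r_0=1$ and $k=0$.

Step 1. Choose $x^k$ with $\Phi(x^k,\beta_k,r_k)\le\inf_x\Phi(x,\beta_k,r_k)+2^{-k}$.

Step 2. Set $r_{k+1}=r_k/2$ if $\|g^+(x^k)\|\le r_k$, and $r_{k+1}=r_k$ otherwise. Set $\beta_{k+1}=\beta_k$ if $x^k$ is feasible, and $\beta_{k+1}=2\beta_k$ otherwise.

Step 3. Increase $k$ by one and return to Step 1.

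Let $\theta_f(\delta)=\inf\{f(x):g_j(x)\le\delta\text{ for all }j\}$ and $\theta^*=\lim_{\delta\to0^+}\theta_f(\delta)$. The following statement is the counterpart of the convergence theorems in [7]. We include it to show that the improved smoothing preserves their conclusions about the iterates.

**Theorem 4.1** Suppose that $(P)$ is feasible and $f$ is bounded below. Then $g^+(x^k)\to0$ and $f(x^k)\to\theta^*$. Every accumulation point of $\{x^k\}$ solves $(P)$.

*Proof.* For every $\delta>0$, we have $\inf_xL_p(x,\beta)\le\theta_f(\delta)+\beta(m\delta)^p$. Letting $\delta\to0$ and using (22) gives

$$
f(x^k)+\beta_kF_m(g(x^k))\le\theta^*+r_k^p+2^{-k}. \tag{23}
$$

If $\beta_k\to\infty$, then (23) gives $g^+(x^k)\to0$. Otherwise $x^k$ is feasible for all large $k$, and the same conclusion holds.

By Step 2, the sequence $r_k$ cannot then be eventually constant, so $r_k\to0$. Now (23) gives $\limsup f(x^k)\le\theta^*$. Also $\liminf f(x^k)\ge\theta_f(\delta)$ for each $\delta>0$, so $f(x^k)\to\theta^*$. An accumulation point is feasible and has value $\theta^*\le\theta_f(0)$, so it is optimal. □

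## 5. Conclusions

For $0<p<1$, the best smoothing error for the $p$th power of a nonnegative sublinear function is determined by a single quadratic fitted at the origin. For the $l_p$ penalty with an even number of constraints, the optimum is attained by the kernel $\psi_7$ with a width that depends on the point. Within the family (3), a kernel vanishing at $-\infty$ loses a factor of order at least $m^{1-p}$, while $\psi_6$ loses only a bounded factor.

These comparisons concern the global Euclidean Lipschitz constant in the space of constraint values, and we have not tested their effect on running times. For odd $m\ge3$, the optimal constant is given by the minimax formula (15) and not in closed form.
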